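# Consistency of Bayesian inference for survival analysis with dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give the survival and censoring distributions independent Dirichlet process priors and join them by a copula. For every censoring scheme determined by the order of the underlying times, we show that the posterior for the law of the observations is exponentially consistent. The copula prior has to satisfy a Kullback–Leibler condition and a tail condition. The truth has to have continuous margins, finite copula entropy and a logarithmic moment. For right censoring with a known smooth copula and finite follow-up we prove a Bernstein–von Mises theorem. We then take a prior with bounded support on the Clayton family, complete follow-up, and marginal densities bounded above and below. Although the Clayton parameter is not identifiable, its posterior concentrates at the weakest dependence allowed by the prior, whatever the true value.

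## 1 Introduction

Susarla and Van Ryzin (1976) applied the Dirichlet process $D_\alpha$ of Ferguson (1973) to right censored data. Ghosh and Ramamoorthi (1995) approached posterior consistency in this setting in two ways. In the first, the survival and censoring distributions have independent Dirichlet priors, and consistency is carried from the law of the observations to the survival distribution by a continuous inverse map. In the second, the prior is dominated and the theorem of Schwartz (1965) is used. The theory has been taken much further by Ghosh, Ramamoorthi and Srikanth (1999), Kim and Lee (2001, 2004) and Castillo and van der Pas (2021). In all this work censoring is independent of survival.

Independence cannot be checked from right censored data (Tsiatis, 1975). A standard alternative is to specify the copula of the two times. Zheng and Klein (1995) showed that the margins are then identifiable and introduced the copula-graphic estimator. Rivest and Wells (2001) found its limit law for Archimedean copulas.

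A Bayesian would keep the Dirichlet priors and join them by a copula, known or random. Neither of the two approaches then applies. The likelihood does not factor, the model is not dominated, and the law of the observations does not have a Dirichlet prior. (The last is true in general even under independence, where the probability of still being under observation is a product of two independent beta variables. So this step in the first argument of Ghosh and Ramamoorthi needs a substitute.) Consistency is in real doubt, because Dirichlet priors can fail in semiparametric models (Diaconis and Freedman, 1986). They can also fail under bivariate censoring, by an example of Pruitt; see Ghosh, Hjort, Messan and Ramamoorthi (2006).

In section 2 we prove a Schwartz theorem for Dirichlet margins, under conditions C1–C4 below. It allows any number of dependent times, a nonparametric prior for the copula, and any censoring scheme determined by order. The main step splits each observed atom of the Dirichlet process in an arcsine proportion. This bounds the marginal likelihood by a rank likelihood, of the kind used for copulas by Hoff (2007), to which a testing argument applies. In section 3 we deduce consistency for the survival distribution under a known copula and under bivariate censoring.

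Section 4 gives a Bernstein–von Mises theorem for a known smooth copula and finite follow-up. The closest result we know is that of Eggen, van der Pas and van der Vaart (2023) on sensitivity analysis for missing data.

In the last section we show that putting a prior on the copula can remove the uncertainty it was meant to express. Under the conditions stated there, the posterior odds of Clayton parameters $\theta$ and $\theta'$ are $n^{-(\theta-\theta')/2+o(1)}$, although both fit the law of the data exactly.

## 2 Dirichlet process priors for the margins

Time runs over $[0,1]$. A common increasing change of scale reduces $[0,\infty]$ to this case. Each subject has a vector $X=(X^1,\dots,X^d)$ of survival, censoring and inspection times. Fix $\tau_1,\dots,\tau_q\in(0,1)$, where $q\ge0$.

A *censoring scheme* consists of a label $\Delta(x)$ and a set $J(\Delta)$ of revealed coordinates. The label may be any function of the ordering of $x^1,\dots,x^d$, with ties broken by index, and of the indicators $1\{x^j\le\tau_k\}$. We observe
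$$z_i=T(X_i),\quad i\le n,\qquad T(x)=\big(\Delta(x),(x^j)_{j\in J(\Delta(x))}\big).$$
The sample space is a finite disjoint union of cubes, one for each label. Examples are complete data, right, double, interval and multivariate censoring, and competing and semi-competing risks.

A copula density is a density on $[0,1]^d$ with uniform margins. Given such a $c$ and $F=(F_1,\dots,F_d)$, the $X_i$ are i.i.d. copies of $F^{-1}(U)=(F_j^{-1}(U^j))_j$, where $U$ has density $c$. Let $H_{F,c}$ be the law of $T(X)$. Under the prior, $F_j\sim D_{\alpha_j}$ and $c\sim\nu$, all independently. The true values are $F_0,c_0,H_0$.

For $z=(\Delta,(x^j)_{j\in J})$ put
$$g(z\mid F,c)=E\big[c(U)\,1\{\Delta(F^{-1}(U))=\Delta\}\big].\tag{1}$$
In (1) the $U^j$ are independent. They are uniform on $[F_j(x^j-),F_j(x^j)]$ for $j\in J$, and uniform on $[0,1]$ otherwise. On the cube with label $\Delta$, this is the density of $H_{F,c}$ with respect to $\bigotimes_{j\in J}F_j$. By Ferguson's conjugacy theorem the posterior is therefore
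$$\Pi_n(dF,dc)\ \propto\ \prod_{i\le n}g(z_i\mid F,c)\;D_n(dF)\,\nu(dc).\tag{2}$$
Under $D_n$ the $F_j$ are independent Dirichlet processes, with parameter $\alpha_j$ plus unit masses at the $n_j$ revealed values of coordinate $j$. We always use this version of the posterior, and write $M_n(c)=\int\prod_i g(z_i\mid F,c)\,D_n(dF)$.

Let $I(\cdot,\cdot)$ be the Kullback–Leibler divergence. Let $c^{(m)}$ be obtained by averaging $c$ over the cubes of the grid of mesh $1/m$. Let $\delta(x)$ be the least distance from a coordinate of $x$ to another coordinate or to one of $0,\tau_1,\dots,\tau_q,1$. Call $c$ *regular* if it is continuous almost everywhere and, for some $b>0$,
$$c(u)\ge b^{-1}\prod_j\{u^j(1-u^j)\}^b.$$

**C1** *Each $\alpha_j$ is finite, nonatomic, and at least a positive multiple of Lebesgue measure.*

**C2** *The $F_{0j}$ are continuous, $\int c_0\log c_0<\infty$, and $E_0\log(1/\delta(X))<\infty$.*

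**C3** *For every $\epsilon>0$, some set of regular densities $c$ with $I(c_0,c)<\epsilon$ has positive $\nu$-measure.*

**C4** *For every $\epsilon>0$, $\ (m\log m)^{-1}\log\nu\{\|c-c^{(m)}\|_1>\epsilon\}\to-\infty$ as $m\to\infty$.*

Nondegenerate Gaussian, Frank and Gumbel densities, and Clayton densities with positive parameter, are regular and have finite entropy. C4 holds whenever $\nu$ is carried by a compact subset of $L^1$, in particular for a known copula.

The true margins need not have densities. If they have bounded densities, the last part of C2 follows from the second part. To see this, apply $E_0f\le\int c_0\log c_0+\log\int e^f\,d\bigotimes_jF_{0j}$ to $f=\frac12\log(1/\delta)$.

**Theorem 1** *Assume C1–C4. For every censoring scheme and every weak neighbourhood $V$ of $H_0$ there is $\gamma>0$ such that, almost surely, $\Pi_n(H_{F,c}\notin V)\le e^{-\gamma n}$ for all large $n$.*

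We need a quantity to play the part of the true likelihood. Let $p_j$ be the true probability that coordinate $j$ is revealed, and $Q_j$ the law of $X^j$ given this event. If $p_j=0$, take $Q_j=F_{0j}$. Let $\lambda$ be the measure equal to $\bigotimes_{j\in J(\Delta)}Q_j$ on the cube with label $\Delta$. Then $H_0$ has $\lambda$-density
$$h(z)=g(z\mid F_0,c_0)\Big/\prod_{j\in J}\frac{dQ_j}{dF_{0j}}(x^j).$$
Put $h_n=\prod_{i\le n}h(z_i)$. Constants $C$ may change from line to line.

**Lemma 1** *For each label let $r_\Delta\ge0$ be integrable on $[0,1]^{J(\Delta)}$. Let $s_\Delta>0$ be constant on the cubes of mesh $1/N$, with $\max s_\Delta/\min s_\Delta\le S$. Suppose that, with $U$ as in (1), a measurable function $G\ge0$ satisfies*
$$G(z,F)\le E\,(s_\Delta+r_\Delta)(U^J),\qquad G(z,F)\le2\prod_{j\in J}F_j\{x^j\}^{1/d-1}.\tag{3}$$
*Put $f_\Delta=s_\Delta+(\pi/2)^dr_\Delta$. Then, with $C$ depending only on the scheme and the $\alpha_j$,*
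$$E_0\Big[h_n^{-1}\int\prod_iG(z_i,F)\,D_n(dF)\Big]\le Cn^CS^{dN}\max\Big\{1,\sum_\Delta\int f_\Delta\Big\}^n.$$

**Proof.** The revealed values are distinct almost surely. Let $\mathcal E$ be the set of subjects who have one of the $d$ smallest or $d$ largest revealed values in some coordinate. Thus $|\mathcal E|\le2d^2$.

Under $D_n$, the $F_j$-masses of the revealed values and of the gaps around them form a Dirichlet vector. Each revealed value has parameter $1$ and each gap has its $\alpha_j$-measure as parameter. For $i\in\mathcal E$ use the second bound in (3). This changes the parameters of the atoms of these subjects to $1/d$, at the cost of a normalising factor of at most $Cn^C$. From now on $F$ has this modified law.

For $i\notin\mathcal E$ and each revealed coordinate put
$$V_i^j=F_j(x_i^j-)+\zeta_i^jF_j\{x_i^j\},$$
where the $\zeta_i^j$ are independent Beta$(\frac12,\frac12)$ variables. Their density is at least $2/\pi$. Hence, given $F$,
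$$E\,r_{\Delta_i}(U_i^J)\le(\pi/2)^dE\,r_{\Delta_i}(V_i).$$
Also $E\,s_{\Delta_i}(U_i^J)=E\,s_{\Delta_i}(V_i)$, unless one of the intervals $(F_j(x_i^j-),F_j(x_i^j))$ contains a grid point. This happens for at most $dN$ subjects, and each of them costs a factor of at most $S$. Therefore
$$\prod_{i\notin\mathcal E}G(z_i,F)\le S^{dN}E\Big[\prod_{i\notin\mathcal E}f_{\Delta_i}(V_i)\,\Big|\,F\Big].$$

Suppose coordinate $j$ has $k\ge1$ points $V_i^j$. Splitting a Dirichlet component of parameter $1$ in the proportion $\zeta$ gives two components of parameter $\frac12$. So the $k+1$ spacings of these points are Dirichlet with parameters $1+\gamma_0,\dots,1+\gamma_k$. All $\gamma_l$ are nonnegative, because an inner spacing contains two half atoms and an outer spacing contains $d$ atoms of parameter $1/d$. Moreover $\sum\gamma_l\le\alpha_j[0,1]+2d$.

Since $\Gamma(1+\gamma)\ge e^{-\gamma}$, the density of these spacings is at most $Cn^C$ times that of uniform spacings. Hence
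$$\int\prod_iG(z_i,F)\,D_n(dF)\le Cn^CS^{dN}\,\Psi_{\mathcal E},\qquad\Psi_{\mathcal E}=E\prod_{i\notin\mathcal E}f_{\Delta_i}(W_i).$$
Here, independently for each $j$, the $W_i^j$ are uniform order statistics arranged in the same order as the $x_i^j$, $i\notin\mathcal E$.

Now regard $\mathcal E$ as a fixed set. We have $E_0(\Psi_{\mathcal E}/h_n)\le\int\Psi_{\mathcal E}\,d\lambda^n$. For fixed labels, $\lambda^n$ makes the rank vectors of the coordinates independent uniform permutations. The $W_i^j$ then become i.i.d. uniform. Summing over the labels gives
$$\int\Psi_{\mathcal E}\,d\lambda^n\le C\Big(\sum_\Delta\int f_\Delta\Big)^{n-|\mathcal E|}.$$
There are at most $(n+1)^{2d^2}$ possible sets $\mathcal E$, and the lemma follows. ∎

**Lemma 2** *Assume C1 and C2. If $c$ is regular and $I(c_0,c)<\infty$, then almost surely*
$$\liminf n^{-1}\log\{M_n(c)/h_n\}\ge-I(c_0,c).$$

**Proof.** Write $g_0=g(\cdot\mid F_0,c_0)$ and $g_c=g(\cdot\mid F_0,c)$. The negative part of $\log g_0$ is $H_0$-integrable, since $g_0$ is a density with respect to a finite measure. The positive part is integrable by C2, since $g_0$ is bounded by a marginal density of $c_0$. Also $dQ_j/dF_{0j}$ is bounded. Hence
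$$n^{-1}\log h_n\to E_0\log g_0-\kappa,\qquad\kappa=\sum_jp_jI(Q_j,F_{0j}).$$
Divergence does not increase under $T$, so $E_0\log(g_0/g_c)\le I(c_0,c)$. It is therefore enough to prove
$$\liminf n^{-1}\log M_n(c)\ge E_0\log g_c-\kappa.\tag{4}$$

We use two lower bounds for $g$. For the first, modify the integral defining $g_c(z)$ as follows. Replace $c$ by its infimum over the open $\epsilon$-neighbourhood in the maximum norm. Keep only those $u$ for which the label is $\Delta$ whenever each hidden $x^k$ lies in $[F_{0k}^{-1}(u^k-\epsilon),F_{0k}^{-1}(u^k+\epsilon)]$. Call the result $g^\epsilon(z)$. Then
$$g(z\mid F,c)\ge g^\epsilon(z)\quad\text{if }\max_j\|F_j-F_{0j}\|_\infty<\epsilon.\tag{5}$$
For almost every $u$, the functions $c$ and $F_{0k}^{-1}$ are continuous at $u$, and the hidden values differ from one another, from the revealed values and from the $\tau_k$. Thus $g^\epsilon\uparrow g_c$ as $\epsilon\downarrow0$, $H_0$-almost everywhere.

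For the second bound, let $l(x)$ be the least $l$ with $2^{-l}<\delta(x)$. Let $I_k(x)$ be the dyadic interval of length $2^{-l(x)}$ containing $x^k$. The label is constant on $\prod_kI_k(x)$. Put
$$\mu(x,F)=\min_k\min\{F_k(I_k(x)),\,F_k[0,x^k],\,F_k[x^k,1]\}.$$
The average of $\{u(1-u)\}^b$ over $[s,t]$ is at least $\frac12\{t(1-s)/16\}^b$. Restricting the hidden coordinates in (1) to the $I_k(x)$ and using regularity, we get
$$\log g(T(x)\mid F,c)\ge-C\{1+\log(1/\mu(x,F))\}.\tag{6}$$
By C2, $E_0l(X)<\infty$. Also $E_0\log(1/\mu(X,F_0))<\infty$. Indeed, $F_{0k}(X^k)$ is uniform, and
$$E_0\big[4^{-l(X)}/F_{0k}(I_k(X))\big]\le\sum_{l\ge1}4^{-l}2^l=1.$$

Take $0<\eta<\epsilon<\frac14$. Call subject $i$ *bad* if $\mu(X_i,F_0)<4\eta$. Under $D_n$ we can write $F_j=(1-B_j)F_j'+B_jF_j''$ with independent components. Here $F_j'$ is Dirichlet with parameter $\alpha_j/2$ plus the revealed atoms, $F_j''\sim D_{\alpha_j/2}$, and $B_j$ is Beta$(a_j/2,\,a_j/2+n_j)$ with $a_j=\alpha_j[0,1]$. Consider three events for each $j$.

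(a) $B_j\in[\epsilon,2\epsilon]$. This has probability at least $(1-2\epsilon)^n/C_\epsilon$.

(b) $\|F_j'-F_{0j}\|_\infty\le\eta$. This has probability at least $\exp\{-np_jI(Q_j,F_{0j})-o(n)\}$, the lower bound of Ganesh and O'Connell (2000). To verify it, partition $[0,1]$ into intervals of equal $F_{0j}$-mass less than $\eta/2$. Apply Stirling's formula to the Dirichlet density of their masses, and note that divergence on a partition is at most the full divergence.

(c) For every bad $i$, $F_j''$ gives mass at least $4^{-l(X_i)}/(a_j+2)$ to $I_j(X_i)$ and to the first and last dyadic intervals of the same length. To bound the probability, represent $F_j''$ as a normalised gamma process. Its atoms form a Poisson process with intensity $\frac12\alpha_j(dx)e^{-s}ds/s$. For distinct dyadic intervals $I$, with lengths $2^{-l}$, the sets $I\times[4^{-l},2\cdot4^{-l})$ are disjoint. By C1 each holds exactly one point with probability at least $2^{-l}/C$. Require this for the listed intervals. These points have total size at most $2$. The remaining points have total size at most $a_j$ with probability at least $\frac12$. So (c) has probability at least $\frac12\exp\{-C\sum_{\rm bad}l(X_i)\}$.

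Suppose all these events occur. For a bad subject, (6) gives
$$\log g(z_i\mid F,c)\ge-C\{l(X_i)+\log(1/\epsilon)\}.$$
For any other subject $\mu(X_i,F)\ge\mu(X_i,F_0)/4$, so (5) and (6) give
$$\log g(z_i\mid F,c)\ge\max\big[\log g^{3\epsilon}(z_i),\,-C\{1+\log(4/\mu(X_i,F_0))\}\big].$$
Apply the strong law and let $\eta\to0$. The terms due to bad subjects vanish by dominated convergence. Letting $\epsilon\to0$ and using monotone convergence gives (4). ∎

**Proof of Theorem 1.** Lemma 2, C3, Fubini's theorem and Fatou's lemma show, as in Schwartz's proof, that
$$\liminf n^{-1}\log\Big\{h_n^{-1}\int M_n\,d\nu\Big\}\ge0\quad\text{a.s.}\tag{7}$$

The complement of $V$ is covered by finitely many sets $\{H:Hf\le H_0f-\eta\}$ with $\eta>0$. By uniform approximation we may take $f$ to be a step function. That is, $f(T(x))$ depends only on the ordering of $x$ and on the indicators $1\{x^j\le s\}$, for $s$ in a finite set $\mathcal S$ containing the $\tau_k$. For small $t>0$, the function $\phi=1+t(f-H_0f+\eta)$ takes values in $[\frac12,2]$ and has $H_0\log\phi>0$. On the set in question, $H\phi\le1$.

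In view of (7), Markov's inequality, the Borel–Cantelli lemma and the strong law for $\log\phi$, it is enough to show that
$$E_0\Big[h_n^{-1}\iint_{H_{F,c}\phi\le1}\prod_i\phi(z_i)g(z_i\mid F,c)\,D_n(dF)\,\nu(dc)\Big]\le e^{o(n)}.\tag{8}$$
The function $\phi g$ satisfies the second bound in (3), because $H_{F,c}\{z\}\le\prod_{j\in J}F_j\{x^j\}^{1/d}$.

Fix $\epsilon\in(0,1)$. Put $K=\lceil1/\epsilon\rceil$, $m=\lfloor\epsilon^2n/\log n\rfloor$ and $N=Km$. For any $c$, Lemma 1 applies with the trivial grid, $s_\Delta=1$, and $r_\Delta$ equal to twice a marginal density of $c$. It gives the bound $C^n$. By C4, the densities with $\|c-c^{(m)}\|_1>\epsilon$ therefore contribute $o(1)$ to (8).

For the other densities we sort the possible $F$ into classes. Each $F$ orders the pairs $(j,u)$ lexicographically by $(F_j^{-1}(u),j,u)$. Record the order of the pairs $(j,i/N)$, $0<i<N$, and the integers $\lceil NF_j(s)\rceil$, $s\in\mathcal S$. This gives at most $d^{dN}(N+1)^{d|\mathcal S|}=e^{o(n)}$ classes.

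Within a class, the label and the value of $\phi(T(F^{-1}(u)))$ are determined by the cube of mesh $1/N$ containing $u$, apart from two kinds of exceptional cubes.

* The comparison of $F_j^{-1}(u^j)$ with $s\in\mathcal S$ is undetermined in at most one slab. That slab has $c^{(m)}$-mass $1/N$.
* The comparison of coordinates $j$ and $k$ is undetermined only if their two grid indices lie on the monotone lattice path given by the recorded order. This path meets at most $2K$ of the $K^2$ squares in any square of mesh $1/m$. So these cubes have $c^{(m)}$-mass at most $2/K$.

For large $n$ the exceptional cubes thus have total $c^{(m)}$-mass at most $C\epsilon$.

Fix $c$ with $\|c-c^{(m)}\|_1\le\epsilon$, and a class $\mathcal B$ containing some $F$ with $H_{F,c}\phi\le1$. Let $b_\Delta(u)$ be the supremum of $\phi(T(F^{-1}(u')))1\{\Delta(F^{-1}(u'))=\Delta\}$ over $F\in\mathcal B$ and $u'$ in the cube of $u$. By the preceding estimate, $\sum_\Delta\int b_\Delta c^{(m)}\le1+C\epsilon$. Integrating over the hidden coordinates, put
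$$s_\Delta=\epsilon+\int b_\Delta c^{(m)}\,du^{J^c},\qquad r_\Delta=2\int|c-c^{(m)}|\,du^{J^c}.$$
Then $G=\phi g\,1_{\mathcal B}(F)$ satisfies (3). We have $\sum_\Delta\int f_\Delta\le1+C\epsilon$. We may take $S=1+2m^d/\epsilon$, so that $S^{dN}\le e^{C\epsilon n}$ for large $n$.

Apply Lemma 1, sum over the classes and integrate over $c$. The left side of (8) is then at most $e^{C\epsilon n+o(n)}$, with $C$ free of $\epsilon$. Since $\epsilon$ is arbitrary, (8) follows. ∎

**Remark 1** One prior satisfies C3 and C4 at every $c_0$ of finite entropy. Choose $k$ with probability proportional to $e^{-k^2}$. Then choose $c$ uniformly from the polytope of copula densities that are constant on the cubes of mesh $1/k$. C4 holds because $\|c-c^{(m)}\|_1\le2dk/m$. C3 holds because $I(c_0,c_0^{(k)})\to0$ and $(1-\epsilon)c_0^{(k)}+\epsilon$ is in the relative interior of the polytope.

**Remark 2** We do not know whether C4 can be dropped. The logarithmic moment in C2 is not needed for independent right censoring, where the posterior is explicit.

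## 3 Consistency for the survival distribution

Following Ghosh and Ramamoorthi (1995), we pass from $H$ to the survival distribution by compactness. Consider right censoring. Here $d=2$, the times are $X,Y$ with margins $F,G$, and we observe $Z=\min(X,Y)$ and $\Delta=1\{X\le Y\}$. Suppose $Z$ has a continuous distribution under $H_0$, with right endpoint $\tau_0$.

**Lemma 3** *Let $c_m\to c$ in $L^1$ with $c>0$ almost everywhere, and let $H_{F_m,G_m,c_m}\to H_0$ weakly. Every weak limit point $(F,G)$ of $(F_m,G_m)$ is continuous on $[0,\tau_0)$ and satisfies $H_{F,G,c}=H_0$. These properties determine $F$ and $G$ on $[0,\tau_0)$.*

**Proof.** Along a subsequence the law of $(X,Y)$ converges to that of $(F^{-1}(U),G^{-1}(V))$, where $(U,V)$ has density $c$. In the limit $Z$ has its true distribution. Since $c>0$, an atom of $F$ or $G$ before $\tau_0$ would give $Z$ an atom, so there is none. A tie $X=Y<\tau_0$ puts $(U,V)$ on the monotone curve $\{(F(t),G(t))\}$, which is a null set. So $T$ is almost surely continuous in the limit, and $H_{F,G,c}=H_0$.

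For uniqueness we use the argument of Zheng and Klein (1995). Suppose $(F',G')$ is a second solution and $F(t)>F'(t)$ for some $t<\tau_0$. Let $s$ be the last earlier time at which they agree. The two solutions give $Z$ the same distribution, so $G<G'$ on $(s,t]$. Under the first solution, a death is observed in $(s,t]$ when $(U,V)$ lies in
$$\{F(s)<u\le F(t),\ v>G(F^{-1}(u))\}.$$
This set contains the corresponding set for $(F',G')$. It also contains the disjoint rectangle $(F'(t),F(t)]\times(G(t),1]$, which has positive probability. This is a contradiction. So $F=F'$ on $[0,\tau_0)$, and then $G=G'$ there. ∎

Theorem 1 and Lemma 3 give the following.

**Corollary 1** *Under right censoring with a known regular copula density, C1 and C2, the posterior probability of $\{\sup_{s\le t}|F(s)-F_0(s)|>\epsilon\}$ tends to zero exponentially fast, almost surely, for every $t<\tau_0$ and $\epsilon>0$.*

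Next let $(X^1,X^2)$ be right censored, coordinate by coordinate, by an independent pair $(Y^1,Y^2)$. Put $Z^j=\min(X^j,Y^j)$. Give the four margins Dirichlet priors, and give the two bivariate copulas independent priors as in Remark 1.

**Corollary 2** *Under C1 and C2, the posterior for $P(X^1>s,X^2>t)$ is almost surely exponentially consistent at every $(s,t)$ with $P_0(Z^1>s,Z^2>t)>0$.*

**Proof.** C3 and C4 pass to the product of the two copula priors, so Theorem 1 applies. Suppose $H_m\to H_0$ and take a limit point of the laws of the four times. The two pairs remain independent, and each $Z^j$ is continuous. Hence $X^j\ne Y^j$ almost surely, and the limit has observation law $H_0$. Under independent bivariate censoring, the observation law determines the joint survival function wherever $P_0(Z^1>s,Z^2>t)>0$ (Dabrowska, 1988). This set is relatively open and the true survival function is continuous. So the survival functions converge on it. ∎

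## 4 Right censoring with a known copula

Return to $d=2$, with $F\sim D_\alpha$ and $G\sim D_\beta$. Put $A=-\log(1-F)$ and $B=-\log(1-G)$. The copula determines a function $\Phi$ such that
$$P(X>s,Y>t)=\exp\{-\Phi(A(s),B(t))\}.$$
Then $L=\Phi(A,B)$ is minus the logarithm of the survival function of $Z$, and $L\ge\max(A,B)$. We assume

**C5** *$\Phi$ is twice continuously differentiable on $[0,\infty)^2$, and its partial derivatives $\Phi_A,\Phi_B$ are positive.*

The Frank copulas and the Clayton survival copulas with positive parameter satisfy C5. No Archimedean structure is required. For continuous margins, the cause-specific cumulative hazards of death and of censoring satisfy
$$d\Lambda_1=\Phi_A(A,B)\,dA,\qquad d\Lambda_2=\Phi_B(A,B)\,dB.\tag{9}$$

We first rewrite (2). Follow-up may be complete, or it may end at a fixed $\tau<1$, in which case nothing more is recorded about a subject with $Z>\tau$. Let $R(t)=\#\{i:Z_i>t\}$ and let $t_k$ be the $k$th largest $Z_i$. Sums over $k$ run over the observed $t_k$.

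At $t_k$ the process $A$ jumps if there is a death, and $B$ jumps otherwise. Call this jump $w_k$, and call the resulting jump of $L$ $y_k$. Put $a_k=\alpha(t_k,1]$ or $\beta(t_k,1]$ accordingly. Let $A^\circ,B^\circ,L^\circ$ be the sums of all the other jumps of $A,B,L$. We call $(A^\circ,B^\circ)$ the background.

Under $D_\alpha$, the process $A$ has independent increments with Lévy measure
$$\alpha(dt)\,\frac{e^{-a(t)w}}{1-e^{-w}}\,dw,\qquad a(t)=\alpha(t,1]\tag{10}$$
(Ferguson, 1974). Let $N(t)$ be the number of observed deaths after $t$. Under $D_n$, $a$ is replaced by $a+N$ in (10), and the jump at each observed death is exponential with rate $a+N$.

The product of the $F$-masses of the observed deaths is $e^{-\int N\,dA}\prod(1-e^{-w_k})$. Dividing by it, as $g$ requires, cancels $N$. The same holds for $B$. Also $\prod_iH\{z_i\}=e^{-\int R\,dL}\prod_k(1-e^{-y_k})$.

For a fixed background, the map $(w_k)\mapsto(y_k)$ is a triangular bijection. So, up to a factor that does not depend on the copula,
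$$M_n=E^\circ\int\exp\Big\{-\sum_k(k-1)y_k+\sum_k(r_k-a_kw_k)-\int R\,dL^\circ\Big\}\prod_kdy_k,\tag{11}$$
where
$$e^{r_k}=\frac{1-e^{-y_k}}{1-e^{-w_k}}\,\frac{\partial w_k}{\partial y_k}.$$
Under $E^\circ$ the background has the prior law of $(A,B)$. The integrand in (11) is the unnormalised posterior density.

The copula-graphic estimator $(\hat F,\hat G)$ is the pair with no background and $y_k=\log\{k/(k-1)\}$.

**Theorem 2** *Let the copula density be known and regular, and assume C1, C2 and C5. Let follow-up end at $\tau$, with $P_0(Z>\tau)>0$. Then $\sqrt n(\hat F-F_0,\hat G-G_0)$ converges weakly, in the uniform norm on $[0,\tau]$, to a centred Gaussian process. The posterior law of $\sqrt n(F-\hat F,G-\hat G)$ converges weakly, in probability, to the same process.*

**Proof.** Let $\xi=(A,B)$ and $\mathcal G=\{L(\tau)\le L_0(\tau)+1\}$. By Theorem 1, $\Pi_n(\mathcal G)\to1$. On $\mathcal G$ the path $\xi$ stays in a compact set. There $w_k\asymp y_k$ and $r_k=O(w_k)$. For some $b>0$ and all large $n$ we also have $\int R\,dL^\circ\ge bn(A^\circ+B^\circ)(\tau)$ on $\mathcal G$.

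Let $P_n$ be the law under which the $y_k$ are independent exponentials with rates $k-1$, as in the Bayesian bootstrap of Lo (1993). Under $P_n$ let the background be independent of them, with its prior law tilted by $\exp\{-bn(A^\circ+B^\circ)(\tau)\}$. By (10), the background then has mean $O(1/n)$. By (11), the posterior restricted to $\mathcal G$ has a $P_n$-density proportional to the uniformly bounded function
$$\omega_n=1_{\mathcal G}\exp\Big\{\sum_k(r_k-a_kw_k)-\int R\,dL^\circ+bn(A^\circ+B^\circ)(\tau)\Big\}.$$

We first work under $P_n$. Let $\Lambda=(\Lambda_1,\Lambda_2)$ be the cumulative sums of the $y_k$ over deaths and over censorings. Define $\hat\Lambda$ in the same way from the estimator, and let $\Lambda_0$ be the true pair in (9).

Up to $O_P(1/n)$, $\hat\Lambda$ is the Nelson–Aalen estimator. Hence $\sqrt n(\hat\Lambda-\Lambda_0)$ converges to a pair $W$ of independent Gaussian martingales with variance functions $\int_0^te^{L_0}d\Lambda_{0j}$ (Andersen, Borgan, Gill and Keiding, 1993). Given the data, $\sqrt n(\Lambda-\hat\Lambda)$ has independent increments, means tending to zero and the same limiting variances. It converges to $W$ by Lyapunov's functional central limit theorem. In particular $P_n(\mathcal G)\to1$.

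Put $\Gamma=\mathrm{diag}(1/\Phi_A,1/\Phi_B)$. Since $\sum y_k^2$ and the background are $O_P(1/n)$,
$$\xi(t)=\int_0^t\Gamma(\xi(s-))\,d\Lambda(s)+O_P(1/n)\tag{12}$$
uniformly in $t\le\tau$. The same equation holds for $\hat\xi,\hat\Lambda$. It holds exactly for $\xi_0,\Lambda_0$. Let $\eta=\mathcal Lf$ solve the linear equation
$$\eta(t)=\int_0^t\{\Gamma'(\xi_0)\eta\}\,d\Lambda_0+\int_0^t\Gamma(\xi_0)\,df,$$
where the last integral is defined by parts. The map $\mathcal L$ is bounded in the uniform norm.

Consider solutions of (12) along a sequence with $\sqrt n(\Lambda-\Lambda_0)\to f$ uniformly, $f$ continuous. Gronwall's inequality shows that $\eta_n=\sqrt n(\xi-\xi_0)$ is bounded. A Taylor expansion then gives
$$\eta_n-\eta=\int\{\Gamma'(\xi_0)(\eta_n(s-)-\eta)\}\,d\Lambda+\int\{\Gamma'(\xi_0)\eta\}\,d(\Lambda-\Lambda_0)+o(1).$$
The second integral tends to zero uniformly, because its integrand is continuous and $\Lambda$ is monotone. Another use of Gronwall's inequality gives $\eta_n\to\eta$. By tightness,
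$$\xi-\xi_0=\mathcal L(\Lambda-\Lambda_0)+o_P(n^{-1/2}),$$
and the same is true of $\hat\xi$. Thus $\sqrt n(\hat\xi-\xi_0)$ converges to $\mathcal LW$, and so does $\sqrt n(\xi-\hat\xi)$ under $P_n$.

It remains to examine $\omega_n$. At a death,
$$r_k=\tfrac12\{1-\Phi_A-\Phi_{AA}/\Phi_A\}\,w_k+o(w_k)$$
uniformly as $\max_k w_k\to0$, and similarly at a censoring. Since $\xi\to\xi_0$ uniformly, $\sum(r_k-a_kw_k)$ converges in probability to a constant. Also
$$\int R\,dL^\circ=n\int_0^\tau e^{-L_0}\{\Phi_A(\xi_0)\,dA^\circ+\Phi_B(\xi_0)\,dB^\circ\}+o_P(1).$$
So, up to a term tending to zero in $L^1(P_n)$, $\omega_n$ is a bounded function of the background alone. By Jensen's inequality its mean is bounded away from zero.

The laws of $(y_k)$ under $\Pi_n$ and $P_n$ therefore merge in total variation, and events of vanishing $P_n$-probability have vanishing posterior probability. The limit of $\sqrt n(\xi-\hat\xi)$ carries over to the posterior. The delta method applied to $F=1-e^{-A}$ and $G=1-e^{-B}$ completes the proof. ∎

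## 5 A prior for the degree of dependence

We now take the Clayton family,
$$e^{\theta\Phi(A,B)}=e^{\theta A}+e^{\theta B}-1,\qquad\theta>0.$$
The limit $\theta=0$ is independence. Here $\Phi_A=e^{-\theta(L-A)}$. By (9), the law $H_0$ is reproduced exactly, for every $\theta$, by $F_\theta=1-e^{-A_\theta}$ with
$$e^{\theta A_\theta(t)}=1+\theta\int_0^te^{\theta L_0}\,d\Lambda_{01},\tag{13}$$
together with the analogous $G_\theta$. At $\theta=0$ we read (13) as $A_\theta=\Lambda_{01}$, which gives the limit of the Kaplan–Meier estimator. Thus the law of the data says nothing about $\theta$.

**Theorem 3** *Let follow-up be complete. Suppose $\alpha$, $\beta$ and the true margins have densities on $[0,1]$ that are bounded above and away from zero. Let the true copula be Clayton with parameter $\theta_0>0$. Then, uniformly for $\theta,\theta'$ in compact subsets of $(0,\infty)$,*
$$\frac{M_n(\theta)}{M_n(\theta')}=n^{-(\theta-\theta')/2+o_P(1)}.\tag{14}$$
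*Let the prior for $\theta$ be carried by a bounded interval $(0,\bar\theta]$ and have $\theta_0$ in its support. Let $\theta_*\ge0$ be the infimum of the support. Then the posterior of $(\theta,F)$ converges weakly, in probability, to the point mass at $(\theta_*,F_{\theta_*})$. If $\theta_*<\theta_0$, the limit overstates the true survival probability at every $t\in(0,1)$.*

**Proof.** Constants and error terms are uniform for $\theta$ in a fixed compact subset of $(0,\infty)$. Put $M=\alpha[0,1]+\beta[0,1]$. With $M_n$ normalised as in (11), we show that
$$(n-1)!\,M_n(\theta)=n^{-M-1-(\theta-1)/2+o_P(1)}.\tag{15}$$

*The jumps.* A jump $w$ of $A$ produces a jump $y$ of $L$ with
$$e^{\theta y}-1=\rho\,(e^{\theta w}-1),$$
where $\rho$ is the value of $\Phi_A$ just before the jump. The same holds for $B$. Hence $\rho w\le y\le w$. Logarithmic differentiation gives
$$r_k=\chi(y_k)-\chi(w_k),\qquad\chi(x)=\log\frac{\theta(1-e^{-x})}{1-e^{-\theta x}}.$$
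The function $\chi$ is bounded and Lipschitz, and $\chi(x)=(\theta-1)x/2+O(x^2)$. So for a constant $\kappa$,
$$|r_k|\le\kappa\min(1,w_k),\qquad r_k=-\tfrac12(\theta-1)(w_k-y_k)+O(w_k^2).\tag{16}$$

*The data.* The assumptions imply $P_0(Z>t)\asymp1-t$ and $p\le P_0(\Delta=1\mid Z)\le1-p$ for some $p>0$. Put $k_0=\lceil\log^2n\rceil$. Then $1-t_1$, $1-t_{k_0}$ and $a_1$ are all $n^{-1+o_P(1)}$. By Hoeffding's inequality, with probability tending to one, every block $\{t_j:k\le j<2k\}$ with $k_0\le k\le n/2$ contains at least $pk/2$ deaths and $pk/2$ censorings. We work on this event.

Let $\psi$ be the digamma function. By (10), for fixed $b>0$,
$$E^\circ e^{-b\int_0^tR\,dA^\circ}=\exp\Big[-\int_0^t\{\psi(a+bR)-\psi(a)\}\,d\alpha\Big].$$
Before $t_1$ we have $\psi(a+bR)=\log R+O(1)$ and $-\psi(a)=1/a+O(1)$. So for $t=t_1$ and for $t=t_{k_0}$,
$$E^\circ e^{-b\int_0^tR\,d(A^\circ+B^\circ)}=n^{-M-2+o_P(1)}.\tag{17}$$

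*The path up to $t_{k_0}$.* After multiplying (11) by $(n-1)!$, we may regard the $y_k$, $k\ge2$, as independent exponentials with rates $k-1$. Let $\mathcal G$ be the event that, for all $k\ge k_0$,
$$y_k\le(\log n)^{-1/2},\qquad\Big|\sum_{j\ge k}y_j-\log(n/k)\Big|\le1,$$
and that in each of the above blocks the $y_j$ of either type add up to at least $p/8$. By Bernstein's inequality and a union bound, $\mathcal G^c$ has probability smaller than any power of $1/n$.

We claim that on $\mathcal G$ both $\Phi_A$ and $\Phi_B$ exceed a constant $\rho_0>0$ up to time $t_{k_0}$, for as long as $A^\circ+B^\circ\le1$. Suppose the last observation so far is $t_k$, so that $L=\log(n/k)+O(1)$. If $k>n/2$, or if there has been no observation, then $L=O(1)$ and the claim is clear. Otherwise note that a death at $t_j$ increases $e^{\theta A}$ by at least $\theta y_je^{\theta L(t_j-)}$. The deaths with $k\le j<2k$ therefore give $e^{\theta A}\ge(n/k)^\theta/C$. The same argument applies to $B$, and the claim follows.

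Let $\mathcal G'=\mathcal G\cap\{(A^\circ+B^\circ)(t_{k_0})\le1\}$. On $\mathcal G'$, both $A$ and $B$ equal $L+O(1)$ at $t_{k_0}$, and $w_k\le y_k/\rho_0$ for $k\ge k_0$. So $\sum_{k\ge k_0}w_k=2\log(n/k_0)+O(1)$, and (16) gives
$$\sum_{k\ge k_0}r_k=-\tfrac12(\theta-1)\log n+o(\log n).\tag{18}$$
Since $A,B\le L$ always, we also have on $\mathcal G'$, for $k<k_0$,
$$\sum_{k\le j<k_0}w_j\le2\{L(t_k)-L(t_{k_0})\}+O(1).\tag{19}$$

*Upper bound.* In (11) drop the terms $a_kw_k$ with $k\ge2$. Since $w_1\ge y_1$, integration over $y_1$ gives a factor of at most $C/a_1$. Fix an integer $k_1\ge4\kappa+2$. The $r_k$ with $k<k_1$ have a bounded sum. Because $R\ge k_1$ before $t_{k_1}$, we have $2\kappa L^\circ(t_{k_1})\le\frac12\int R\,dL^\circ$. From $\sum_{k\ge k_1}w_k\le2L(t_{k_1})$ we get
$$\exp\Big\{\sum_kr_k-\int R\,dL^\circ\Big\}\le C\exp\Big\{2\kappa\sum_{k\ge k_1}y_k-\tfrac12\int R\,dL^\circ\Big\}.\tag{20}$$

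The second moment of $\exp\{2\kappa\sum_{k\ge k_1}y_k\}$ is $O(n^{4\kappa})$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ therefore contributes less than any power of $1/n$. The same is true of $\mathcal G\setminus\mathcal G'$. Indeed, on that event the background jumps up to the first passage of $A^\circ+B^\circ$ over $1$ give $\int R\,dL^\circ\ge\rho_0k_0$.

On $\mathcal G'$, by (18) and (19), the left side of (20) is at most
$$n^{-(\theta-1)/2+o(1)}\exp\Big\{2\kappa\sum_{k_1\le k<k_0}y_k-\frac{\rho_0}2\int_0^{t_{k_0}}R\,d(A^\circ+B^\circ)\Big\}.$$
On taking expectations, the first term in braces contributes $O(k_0^{2\kappa})=n^{o(1)}$, and the second is given by (17). Together with $1/a_1=n^{1+o_P(1)}$, this proves the upper bound in (15).

*Lower bound.* Use $dL^\circ\le d(A^\circ+B^\circ)$ and tilt the background by $\exp\{-\int R\,d(A^\circ+B^\circ)\}$. The normalising constant is given by (17). Under the tilted law, $A^\circ(t_1)$ has mean
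$$\int_0^{t_1}\psi'(a+R)\,d\alpha\le2\int_0^{t_1}d\alpha/R=o_P(1),$$
and similarly for $B^\circ$. So with probability at least $\frac12$ we have $\mathcal G$, $(A^\circ+B^\circ)(t_1)\le1$ and $\sum_{2\le k<k_0}y_k\le4(1+\log k_0)$.

On this event (16), (18) and (19) give $\sum_kr_k=-\frac12(\theta-1)\log n+o(\log n)$. Also $\sum_{k\ge2}a_kw_k=o_P(\log n)$. To see this, note that the $w_k$ with $k>n/\log n$ add up to $O(\log\log n)$. The remaining ones add up to $O(\log n)$, and their $a_k$ are uniformly $o_P(1)$. Finally $w_1\le y_1+L(t_1-)$ and $a_1L(t_1-)=o_P(1)$. So integration over $y_1$ gives a factor of at least $1/(Ca_1)$. This proves (15), and hence (14).

*The posterior.* Compare $[\theta_*+2\epsilon,\bar\theta]$ with a compact subset of $(0,\theta_*+\epsilon]$ of positive prior mass. By (14), the posterior of $\theta$ concentrates at $\theta_*$.

The Clayton densities depend continuously on $\theta\in[0,\bar\theta]$, pointwise and hence in $L^1$. They satisfy
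$$|\log c_\theta(u,v)|\le C\{1+|\log(1-u)|+|\log(1-v)|\}.$$
So C1–C4 hold. By Theorem 1, Lemma 3 and (9), the posterior of $F$ concentrates at $F_{\theta_*}$.

For the true distribution $L>A$ on $(0,1)$. If $\theta_*<\theta_0$, then
$$dA=e^{\theta_0(L-A)}d\Lambda_{01}>e^{\theta_*(L-A)}d\Lambda_{01}.$$
Multiply by $e^{\theta_*A}$, integrate and compare with (13). This gives $A(t)>A_{\theta_*}(t)$ for all $t\in(0,1)$. ∎

**Remark 3** Under the conditions of Theorem 3, a uniform prior on $(0,\bar\theta]$ leads to posterior certainty that the dependence is negligible. The posterior for $F$ then converges to the Kaplan–Meier limit, and pointwise equal-tailed credible intervals have coverage tending to zero. The posterior for the law of the observations remains consistent throughout. We have proved this only for the Clayton family with complete follow-up.
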